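# Finite-Sample Guarantees for Wasserstein Distributionally Robust Optimization of Every Order: Rademacher Complexity Is Enough

Claude

*Autonomous unpublished manuscript*

Gao showed that Wasserstein distributionally robust optimization (DRO) of order $p\le2$ bounds the true loss at a root-$n$ radius, up to a higher-order remainder, for regular losses and data satisfying a transportation-information inequality. We prove a guarantee for every order $p\in[1,\infty]$ and arbitrary classes of measurable losses. The radius is proportional to the Rademacher complexity of the normalized loss class, with no logarithmic factor, and the remainder is zero unless the variance of the loss is small. The data need only satisfy a Poincaré-type inequality, which for $p=1$ follows from a finite second moment. This condition is necessary for every $p$, and the order of the radius is optimal for symmetric Lipschitz classes. The main tool is a uniform lower bound on the empirical Wasserstein regularizer that holds for every data distribution.

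## 1. Introduction

Wasserstein DRO selects a loss $f$ from a class $\mathcal F$ by minimizing

$$\mathcal L_{n,p}(\rho;f):=\sup\{\mathbb E_Q[f]:\ \mathcal W_p(Q,P_n)\le\rho\},$$

where $P_n$ is the empirical distribution of $n$ independent observations from $P$. We ask how small $\rho$ can be if this quantity is to bound the true loss for all $f\in\mathcal F$ at once.

Requiring the ball to contain $P$ leads to a radius of order $n^{-1/d}$ in dimension $d>2$ [23]. Gao [15] obtained a radius $\tilde O(n^{-1/2})$ with a remainder $\tilde O(1/n)$, for $p\le2$ and under the transportation-information inequality $T_p$. For $p=1$ his losses are Lipschitz, with the Lipschitz norm essentially attained at infinity. For $p=2$ they have Lipschitz gradients, and the complexity of the gradient norms must be controlled along with that of the losses. He named nonsmooth losses, more general distributions, and other orders, notably $p=\infty$, as directions for further work. Our result addresses all three.

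THEOREM (INFORMAL). *Let $p\in[1,\infty]$, let $P$ satisfy the Poincaré-type inequality of order $p$, and let $\mathcal F$ be any class of measurable losses with values in $[0,1]$ and Rademacher complexity $\mathfrak R_n(\mathcal F)\to0$. For $\rho_n=O(\mathfrak R_n(\mathcal F)+n^{-1/2})$, with high probability,*

$$\mathbb E_P[f]\le\mathcal L_{n,p}(\rho_n;f)$$

*simultaneously for all $f\in\mathcal F$ whose variance exceeds a fixed positive level. For $p\le2$, all of $\mathcal F$ is covered with radius $O(\sqrt r)$ and remainder $O(r)$, where $r$ is the local Rademacher fixed point plus $1/n$. Neither the assumption on $P$ nor the order of $\rho_n$ can be improved in general.*

The class may have infinite VC dimension, and its members need not be continuous. Theorem 3 treats unbounded losses. For $p=\infty$, the result says that the adversarial training loss at perturbation size $\rho_n$ bounds the true loss.

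The difficulty is that a class of worst-case losses can be far more complex than the class it comes from [24]. We therefore never estimate worst-case losses. We show instead that a finite list of transport plans, fixed before the data are seen, serves the whole class. Sudakov minoration bounds the length of the list by the Rademacher complexity of $\mathcal F$. Under each plan the transported sample is again i.i.d., with a density at most two relative to $P$, so $\mathcal F$ has comparable complexity on it.

**Related Work**

An and Gao [2] extended [15] to Lipschitz and piecewise Hölder smooth losses and to other orders, including $p=\infty$. They keep transportation-information inequalities and remainder terms.

Azizian, Iutzeler and Malick [3] removed the remainder at a root-$n$ radius for $p=2$. They assume twice differentiable losses on a compact convex set, gradient norms bounded below, and growth conditions near the maximizers. Le and Malick [19] removed it for nondegenerate continuous losses on a compact space, with a finite entropy integral in the supremum norm. Their transport budget is of order $n^{-1/2}$, which is a $\mathcal W_p$-radius of order $n^{-1/(2p)}$. Wu, Li and Mao [26] treat all orders for affine decision rules. Birrell and Shen [7] study fixed radii, and Chu [11] gives deterministic bounds on the robust loss through growth rates. To our knowledge, no earlier guarantee at these radii uses only the Rademacher complexity of the losses.

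Our use of local complexities follows [5, 15]. Theorem 3 parallels the link between divergence DRO and variance regularization in [14]. Comparisons between Wasserstein distances and norms of density perturbations are known [12, 13, 18, 21], and Proposition 1 is a version of them. The necessity proof uses the first-order expansion of the robust loss, as in [4, 8], and Maz'ya's truncation method [22].

Section 2 introduces our notion of variation, and Section 3 gives the lower bound on the regularizer. Section 4 contains the guarantees and their converses, Section 5 gives applications, and Section 6 concludes. Proofs are in the appendices.

## 2. Wasserstein DRO and Variation

**Notation.** Let $(\mathcal Z,\mathsf d)$ be a complete separable metric space, and let $z_1,\dots,z_n$ be i.i.d. with law $P$. Losses are real-valued, Borel and $P$-integrable. We write $Qf=\mathbb E_Q[f]$, $\|\cdot\|_r$ for the norm of $L^r(P)$, and $\sigma(f)=\|f-Pf\|_2$. The exponent conjugate to $p$ is $q$, and $\beta:=(1-2/p)_+$.

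The distance $\mathcal W_p$ is the least $L^p$-norm of $\mathsf d$ over couplings. It is attained, and it increases to $\mathcal W_\infty$ as $p\to\infty$ [16]. The supremum defining $\mathcal L_{n,p}$ runs over those $Q$ for which $Qf$ is defined. The *Wasserstein regularizer* is

$$\mathcal R_{n,p}(\rho;f):=\mathcal L_{n,p}(\rho;f)-P_nf\ \ge0 .$$

With independent random signs $\varepsilon_i$, set

$$\mathfrak R_n(\mathcal H):=\mathbb E\sup_{g\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\varepsilon_ig(z_i)\Big|,\qquad \bar{\mathcal F}:=\{f-Pf:f\in\mathcal F\}.$$

Each class whose complexity appears in a hypothesis is assumed pointwise measurable: its members are pointwise limits of sequences from one countable subclass. A statement holds with probability at least $a$ if it holds on a measurable event of that probability. The constants $c_0$ and $C_0$ are universal.

Gao measures the variation of a loss by its Lipschitz or gradient norm. We use a quantity that makes sense for every loss.

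DEFINITION 1. Let $\rho>0$ and $m\in(0,1]$. The law $\pi$ of a pair $(Z,\tilde Z)$ is *admissible* if

- $Z\sim P$ and $\|\mathsf d(Z,\tilde Z)\|_{L^p(\pi)}\le\rho$;
- $\tilde Z\sim(1+h)P$, where $|h|\le1$ and $\|h\|_2^2\le m$.

With $\Delta f:=f(\tilde Z)-f(Z)$, the *variation* of $f$ is

$$\mathcal V_{p,m}(\rho;f):=\sup\big\{v\ge0:\ \mathbb E_\pi\min\{\Delta f,\,v/m\}\ge v\ \text{ for some admissible }\pi\big\}.$$

This is the increase in loss obtainable by transporting $P$ under two restrictions. The density changes only moderately, and the increase is not carried by an event of probability below $m$. The parameter $m$ is used only in the analysis.

## 3. A Variation-based Bound on the Regularizer

The following result makes no assumption on $P$ and no regularity assumption on $\mathcal F$.

THEOREM 1 **(Variation-based guarantee).** *Let $p\in[1,\infty]$, $\rho>0$ and $m\in(0,1]$. Let $w:\mathcal F\to(0,\infty)$ be any weight such that*

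$$\mathcal H:=\{(f-Pf)/w(f):f\in\mathcal F\}\quad\text{satisfies}\quad\mathfrak R_n(\mathcal H)\le c_0 .$$

*Then, with probability at least $1-2e^{-c_0nm}$,*

$$\mathcal R_{n,p}(\rho;f)\ge\tfrac14\mathcal V_{p,m}(\rho;f)\quad\text{for all }f\in\mathcal F\text{ with }\mathcal V_{p,m}(\rho;f)\ge w(f).\tag{1}$$

*Whenever (1) holds and $\sup_{g\in\mathcal H}(P-P_n)g\le1/4$,*

$$Pf\le\mathcal L_{n,p}(\rho;f)+\tfrac14w(f)\,\mathbf 1\{\mathcal V_{p,m}(\rho;f)<w(f)\},\qquad\forall f\in\mathcal F.\tag{2}$$

The condition on $(P-P_n)g$ is an ordinary uniform deviation bound. By symmetrization and Markov's inequality, it fails with probability at most $8\mathfrak R_n(\mathcal H)$. For bounded losses we will obtain an exponential bound. Applying the theorem thus reduces to bounding the variation of one loss at a time, under the true distribution.

## 4. Finite-Sample Guarantees

### 4.1. The Condition on the Distribution

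ASSUMPTION 1. *For some $\tau>0$ and every Borel $h$ with $Ph=0$ and $|h|\le1/2$,*

$$\mathcal W_p\big((1+h)P,\,P\big)\le\tau\|h\|_{p\vee2}.$$

For $p\le2$, the condition $T_p(\tau^2)$ of [15], namely $\mathcal W_p(Q,P)\le\tau\sqrt{H(Q\|P)}$, implies Assumption 1. Indeed, the relative entropy of $(1+h)P$ is at most $\|h\|_2^2$.

Let $|\nabla\phi|(z)=\limsup_{y\to z}|\phi(y)-\phi(z)|/\mathsf d(y,z)$, with value zero at isolated points. We say that $P$ satisfies $\mathrm{PI}_p(\tau)$ if every bounded Lipschitz $\phi$ obeys

$$\inf_{a\in\mathbb R}\|\phi-a\|_{q\wedge2}\le\tau\|\nabla\phi\|_q .$$

For $p=1$, the right side is read as $\tau\|\phi\|_{\rm Lip}$.

PROPOSITION 1. *$\mathrm{PI}_p(\tau)$ implies Assumption 1 with constant $2\tau$.*

Every distribution with a finite second moment satisfies $\mathrm{PI}_1$. The condition $\mathrm{PI}_2$ is the Poincaré inequality, and $\mathrm{PI}_\infty$ is Cheeger's inequality. The latter holds for every log-concave distribution [9], including exponential laws, which violate $T_1$. For the standard Gaussian law its constant does not depend on the dimension.

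### 4.2. Bounded and Unbounded Losses

Define the usual variance-localized complexity

$$\psi_n(r):=\mathfrak R_n\big(\{\theta(f-Pf):f\in\mathcal F,\ 0\le\theta\le1,\ \theta^2\sigma(f)^2\le r\}\big).$$

THEOREM 2 **(Bounded losses).** *Let $p\in[1,\infty]$, let Assumption 1 hold, and let every $f\in\mathcal F$ take values in $[0,1]$. Let $t\ge1$ and $s,\gamma>0$ satisfy*

$$C_0\Big(\frac{\psi_n(s^2)}{s}+\sqrt{\frac tn}\Big)\le\gamma\le\frac s2 .$$

*Then, with probability at least $1-3e^{-t}$,*

$$Pf\le\mathcal L_{n,p}\big(\tau\gamma s^{-\beta};f\big)+\frac{\gamma s}{4}\,\mathbf 1\{\sigma(f)<s\},\qquad\forall f\in\mathcal F.$$

Two choices of $s$ give the informal theorem.

COROLLARY 1. *Let $p$, $P$, $\mathcal F$ and $t$ be as in Theorem 2. Each of the following holds with probability at least $1-3e^{-t}$.*

(I) *Let $p\le2$, let $r_n>0$ satisfy $\psi_n(r_n)\le r_n$, and put $r=r_n+t/n$. Then*

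$$Pf\le\mathcal L_{n,p}\big(2C_0\tau\sqrt r;f\big)+2C_0^2\,r\,\mathbf 1\{\sigma(f)^2<16C_0^2r\},\qquad\forall f\in\mathcal F.$$

(II) *Let $p\in[1,\infty]$ and $s\in(0,1]$, and suppose $e_n:=\mathfrak R_n(\bar{\mathcal F})+\sqrt{t/n}\le s^2/(2C_0)$. Then*

$$Pf\le\mathcal L_{n,p}\big(C_0\tau s^{-1-\beta}e_n;f\big)\quad\text{for all }f\in\mathcal F\text{ with }\sigma(f)\ge s.$$

When $r_n=\tilde O(1/n)$, part (I) gives the radius and remainder of [15] without any regularity of the losses. Some normalization, such as the threshold $s$, is unavoidable in a bound with no remainder. Such a bound is unchanged when the class is rescaled, whereas $\mathfrak R_n(\bar{\mathcal F})$ is not.

Boundedness can be replaced by a comparison of moments.

THEOREM 3 **(Unbounded losses).** *Let $p\in[1,\infty]$ and let Assumption 1 hold. Suppose that $0<\sigma(f)\le\kappa\|f-Pf\|_1$ for all $f\in\mathcal F$, and put $\Gamma_n=\mathfrak R_n(\{(f-Pf)/\sigma(f):f\in\mathcal F\})$. Let $t\ge1$ and*

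$$C_0\big(\Gamma_n+\sqrt{t/n}\big)\le\gamma\le\frac1{32\kappa^3},\qquad\rho=16\kappa\tau\gamma .$$

*Then, with probability at least $1-2e^{-t}$,*

$$\mathcal R_{n,p}(\rho;f)\ge\gamma\,\sigma(f),\qquad\forall f\in\mathcal F.$$

*Consequently, $Pf\le\mathcal L_{n,p}(\rho;f)$ for all $f\in\mathcal F$ with probability at least $1-2e^{-t}-2\Gamma_n/\gamma$. If also $Pf-f\le b\,\sigma(f)$ for all $f\in\mathcal F$ and $\gamma\ge C_0bt/n$, this probability is at least $1-3e^{-t}$.*

For nonnegative losses one can take $b=\sup_fPf/\sigma(f)$.

### 4.3. Optimality

THEOREM 4 **(Converses).** *Let $p\in[1,\infty]$.*

(I) *Suppose that, for some $K>0$, every Lipschitz $f:\mathcal Z\to[0,1]$ with $\sigma(f)>0$ satisfies*

$$\limsup_{n\to\infty}\Pr\big\{Pf\le\mathcal L_{n,p}\big(K\sigma(f)^{-\beta}/\sqrt n;f\big)\big\}\ge3/4 .$$

*Then $P$ satisfies $\mathrm{PI}_p(24K)$.*

(II) *Let $\mathcal F$ consist of $L$-Lipschitz functions with values in $[0,1]$, and be closed under $f\mapsto1-f$. Let $t>0$. With probability at least $1-e^{-t}$, every $\rho$ such that $Pf\le\mathcal L_{n,p}(\rho;f)$ for all $f\in\mathcal F$ satisfies*

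$$\rho\ge\frac1L\Big(\frac12\mathfrak R_n(\bar{\mathcal F})-\sqrt{\frac t{2n}}\Big).$$

Theorem 2, applied to a single loss with $s=\sigma(f)$ and $t=3$, gives the hypothesis of (I) with $K=3C_0\tau$. Hence Assumption 1, $\mathrm{PI}_p$, and the conclusion of Theorem 2 are equivalent for every $p$, up to universal factors in the constants.

Now take a class as in (II) with variances bounded below, and assume $\mathrm{PI}_p$. By Corollary 1(II) and Theorem 4(II), a radius $O(n^{-1/2})$ gives the guarantee without remainder if and only if $\mathfrak R_n(\bar{\mathcal F})=O(n^{-1/2})$.

## 5. Applications

### 5.1. Neural Networks

EXAMPLE 1 (ADVERSARIAL TRAINING AT ANY WIDTH). Let $z=(x,y)$ and $f(z)=\ell(g(x)-y)$, where $\ell:\mathbb R\to[0,1]$ is 1-Lipschitz. Let $g$ range over ReLU networks of depth $J$ and arbitrary width, without biases, whose $j$-th layer has Frobenius norm at most $B_j$. By [17, Theorem 1] and contraction,

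$$\mathfrak R_n(\bar{\mathcal F})=O\Big(\frac{1+B_1\cdots B_J\sqrt{J\,\mathbb E\|x\|_2^2}}{\sqrt n}\Big).$$

Suppose $P$ satisfies Cheeger's inequality. Corollary 1(II) with $p=\infty$ gives a radius $\rho=O(n^{-1/2})$, independent of the width, such that with high probability

$$Pf\le\frac1n\sum_{i=1}^n\ \sup_{\mathsf d(z,z_i)\le\rho}f(z)$$

for every network with $\sigma(f)\ge s$. The same radius works for every $p$, since the balls grow as $p$ decreases.

### 5.2. Indicator Losses

A jump in the loss increases its variation, so a smaller radius suffices.

COROLLARY 2. *Let Assumption 1 hold for the order $\infty$, and let $\mathcal F$ consist of indicators of Borel sets. Let $p\in[1,\infty]$, $t\ge1$ and $s\in(0,1]$, and suppose $m:=C_0(\mathfrak R_n(\bar{\mathcal F})+\sqrt{t/n})\le s^2/6$. With probability at least $1-3e^{-t}$,*

$$Pf\le\mathcal L_{n,p}\big(3\tau s^{-2}m^{1+1/p};f\big)\quad\text{for all }f\in\mathcal F\text{ with }\sigma(f)\ge s.$$

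For a class of VC dimension $V$, the radius is $O((V/n)^{(p+1)/(2p)})$. Yang and Gao [27] found that the 0–1 loss admits radii below the root-$n$ rule, working with the density near the decision boundary. Corollary 2 requires nothing of the boundaries.

### 5.3. Smooth Losses

Theorem 1 also supports the localization by gradient norm used in [15].

COROLLARY 3. *Let $P=e^{-U}dz$ on Euclidean $\mathbb R^d$, where $U$ is $\Lambda$-Lipschitz. Let $\kappa\ge1$. Suppose each $f\in\mathcal F$ is $C^2$, with $\|\nabla^2f\|_{\rm op}\le\hbar$ and $|\nabla f|\le\kappa\|\nabla f\|_2<\infty$ everywhere. Let $r_\star>0$ satisfy*

$$\mathfrak R_n\big(\{\theta(f-Pf):f\in\mathcal F,\ 0\le\theta\le1,\ \theta^2\|\nabla f\|_2^2\le r_\star\}\big)\le r_\star .$$

*Let $\delta\in(0,1)$, and suppose $\rho:=C_0\sqrt{r_\star}/\delta\le1/(8\kappa^2\Lambda)$. With probability at least $1-\delta-2e^{-c_0n/(3\kappa^2)}$,*

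$$Pf\le\mathcal L_{n,2}(\rho;f)+(1+2\kappa d\hbar)\rho^2,\qquad\forall f\in\mathcal F.$$

Unlike [15, Corollary 6], this needs no transport inequality and no complexity bound for the gradients. For example, $P$ may be a Student distribution. In exchange, we assume a Lipschitz log-density, the remainder contains the factor $\kappa d$, and the dependence on $\delta$ is polynomial.

## 6. Concluding Remarks

For nondegenerate losses, the radius needed by Wasserstein DRO is governed by the Rademacher complexity of the losses and a Poincaré constant of the data, at every order $p$. Two limitations remain.

*Constants.* The universal constants are large. The results identify how the radius scales but do not give a numerical calibration.

*Singular perturbations.* Definition 1 excludes transports that change the density drastically. Such transports can help for particular losses. For instance, the linear-prediction bound of [15, Example 2] can be smaller than ours when the data are strongly anisotropic. Our theorems therefore do not contain every bound in [15].

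## Appendix A: Auxiliary Results

We use four standard facts.

**(F1) Symmetrization** [20, Lemma 6.3]. We have $\mathbb E\sup_{\mathcal H}|(P-P_n)g|\le2\mathfrak R_n(\mathcal H)$. If all members of $\mathcal H$ have mean zero, the left side is at least $\mathfrak R_n(\mathcal H)/2$.

**(F2) Contraction** [20, Theorem 4.12; 6, Theorem 2.2 and Remark 2.3]. For bounded $T\subset\mathbb R^n$ and 1-Lipschitz functions $\varphi_i$,

$$\mathbb E\sup_{u\in T}\sum_i\varepsilon_i\varphi_i(u_i)\le\mathbb E\sup_{u\in T}\sum_i\varepsilon_iu_i .$$

If $\varphi_i(0)=0$, the same holds with absolute values around both sums and a factor $2$ on the right.

**(F3) Talagrand's Sudakov minoration** [6, Theorem 2.7]. If $u_1,\dots,u_N\in\mathbb R^n$ satisfy $\|u_j-u_l\|_{\ell^2}\ge a$ for $j\ne l$ and $\|u_j\|_{\ell^\infty}\le b$, then

$$\mathbb E\max_j\sum_i\varepsilon_iu_{ji}\ge L_0^{-1}\min\{a\sqrt{\log N},\,a^2/b\},$$

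where $L_0$ is universal.

**(F4) Bousquet's inequality** [10, Theorem 12.5], combined with (F1). Suppose $Pg-g\le b$ and $\sigma(g)\le\varsigma$ for all $g\in\mathcal H$. With probability at least $1-e^{-x}$,

$$\sup_{g\in\mathcal H}(P-P_n)g\le4\mathfrak R_n(\mathcal H)+\varsigma\sqrt{\frac{2x}n}+\frac{4bx}{3n}.$$

LEMMA 1. *If $Q\le2P$ is a probability measure, the Rademacher complexity of $\mathcal H$ under $Q$ is at most $2\mathfrak R_n(\mathcal H)$.*

*Proof.* Take independent $y_i\sim Q$, $y_i'\sim2P-Q$, signs $\varepsilon_i,\varepsilon_i'$, and fair coins $\xi_i\in\{0,1\}$. The process

$$g\mapsto\sum_i\big[\xi_i\varepsilon_ig(y_i)+(1-\xi_i)\varepsilon_i'g(y_i')\big]$$

has the same law as $g\mapsto\sum_i\varepsilon_ig(z_i)$. Averaging over the $\xi_i$ and $\varepsilon_i'$ gives $\frac12\sum_i\varepsilon_ig(y_i)$. Apply Jensen's inequality. □

## Appendix B: Proof of Theorem 1

Put $M=1/m$ and $k=10^{-5}nm$. We take $c_0\le10^{-5}$. We may assume $k\ge\log2$, since otherwise the probability bound is vacuous. Let

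$$\mathcal H'=\{\theta g:0\le\theta\le2,\ g\in\mathcal H\},\qquad\mathfrak r=\mathfrak R_n(\mathcal H')\le2c_0 .$$

Let $\mathcal H_1$ consist of those $g\in\mathcal H'$ for which some admissible $\pi$ has $\mathbb E_\pi\min\{\Delta g,M\}\ge1$. We will prove that, with probability at least $1-e^{-k}$,

$$\mathcal R_{n,p}(\rho;g)\ge1/4,\qquad\forall g\in\mathcal H_1.\tag{3}$$

This suffices. Suppose $\mathcal V_{p,m}(\rho;f)\ge w(f)$, and let $v\ge w(f)/2$ belong to the set in Definition 1. Then $(f-Pf)/v\in\mathcal H_1$, so (3) gives $\mathcal R_{n,p}(\rho;f)\ge v/4$. Taking the supremum over $v$ proves (1). Inequality (2) follows from (1), from $Pf\le P_nf+w(f)/4$, and from $\mathcal R_{n,p}\ge0$.

**Step 1: a small net.** Define $D(g,g')=P\min\{(g-g')^2,M^2\}$. We claim that a subset of $\mathcal H'$ with all pairwise values $D>M/100$ has at most $e^k$ elements.

Suppose not, and take $N=\lfloor e^k\rfloor+1\le2e^k$ such functions $g_j$. Independently of the sample and of each other, let $\omega_i$ be uniform on $[-1,1]$ and $\vartheta_i$ uniform on $[0,2\pi]$. Set

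$$u_{ji}=M\sin\big(\omega_ig_j(z_i)/M+\vartheta_i\big).$$

These bounded contractions play the role of Talagrand's chopping maps [6]. For real $x\ne y$,

$$\mathbb E\big(\sin(\omega_ix+\vartheta_i)-\sin(\omega_iy+\vartheta_i)\big)^2=1-\frac{\sin(x-y)}{x-y}\ge\frac17\min\{(x-y)^2,1\}.$$

Thus, for $j\ne l$, the variables $(u_{ji}-u_{li})^2$ are independent over $i$, lie in $[0,4M^2]$, and have mean at least $M/700$. The multiplicative Chernoff bound gives

$$\Pr\Big\{\|u_j-u_l\|_{\ell^2}^2<\frac{nM}{1400}\Big\}\le\exp\Big(-\frac{nm}{22400}\Big)\le e^{-4.4k}.$$

There are at most $2e^{2k}$ pairs, and $2e^{-2.4k}<1/2$. So with probability greater than $1/2$, all pairs have squared distance at least $nM/1400$.

By Markov's inequality, $\mathbb E_\varepsilon\max_j|\sum_i\varepsilon_ig_j(z_i)|\le2n\mathfrak r$ with probability at least $1/2$. Fix an outcome in both events. By (F2), (F3) and $\log N\ge k$,

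$$2n\mathfrak r\ge\mathbb E_\varepsilon\max_j\sum_i\varepsilon_iu_{ji}\ge\frac n{L_0}\min\Big\{\sqrt{\frac{10^{-5}}{1400}},\ \frac1{1400}\Big\}.$$

This is false for a small enough universal $c_0$, which proves the claim.

Now let $g_1,\dots,g_N$ denote a maximal separated subset of $\mathcal H_1$, so that $N\le e^k$. Every $g\in\mathcal H_1$ has $D(g,g_j)\le M/100$ for some $j$. For each $j$, fix an admissible $\pi_j$ with $\mathbb E_{\pi_j}\min\{\Delta g_j,M\}\ge1$, and let $(1+h_j)P$ be its second marginal.

**Step 2: one plan serves all nearby losses.** Put $\mathsf c=\frac14(\mathsf d/\rho)^p$ if $p<\infty$, and $\mathsf c=0$ if $p=\infty$. Then $\mathbb E_{\pi_j}\mathsf c\le1/4$. For $g\in\mathcal H'$ define

$$G_g(z,\tilde z)=\min\big\{\big(g(\tilde z)-g(z)-\mathsf c(z,\tilde z)\big)_+,\ 3M\big\}.$$

We claim that

$$D(g,g_j)\le M/100\quad\Longrightarrow\quad\mathbb E_{\pi_j}G_g\ge1/2.\tag{4}$$

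Let $e=g-g_j$, and let $\bar e$ be $e$ clipped to $[-M,M]$. Then $\|\bar e\|_2^2=D(g,g_j)\le M/100$. Set

$$A=\min\{\Delta g_j,M\}+\Delta\bar e-\mathsf c,\qquad B=\{|e(Z)|>M\}\cup\{|e(\tilde Z)|>M\}.$$

We always have $A\le3M$, and outside $B$ we also have $A\le\Delta g-\mathsf c$. Hence $G_g\ge A-3M\mathbf 1_B$.

Since the law of $\tilde Z$ is at most $2P$,

$$\pi_j(B)\le3P(|e|>M)\le\frac3{100M}.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_{\pi_j}\Delta\bar e=P(\bar e\,h_j)\ge-\sqrt{M/100}\,\sqrt m=-\frac1{10}.$$

Therefore $\mathbb E_{\pi_j}G_g\ge1-\frac1{10}-\frac14-\frac9{100}>\frac12$, proving (4).

**Step 3: uniform convergence for each plan.** Enlarge the probability space. For each $i$ and $j$, draw $\tilde z_i^j$ from the conditional law of $\tilde Z$ given $Z=z_i$ under $\pi_j$, independently given the sample. For fixed $j$, the pairs $(z_i,\tilde z_i^j)$ are i.i.d. with law $\pi_j$.

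Consider the functions

$$\bar G_g=G_g\big/\max\{1,\,2\mathbb E_{\pi_j}G_g\},\qquad g\in\mathcal H'.$$

They lie in $[0,3M]$ and have mean at most $1/2$, hence variance at most $3M/2$. Multiplication by factors in $[0,1]$ does not increase $\mathfrak R_n$. The map $x\mapsto\min\{(x-\mathsf c)_+,3M\}$ is 1-Lipschitz and vanishes at zero. By (F2) and Lemma 1, this class has complexity at most $2(\mathfrak r+2\mathfrak r)=6\mathfrak r$ under $\pi_j$.

Apply (F4) with $b=1/2$ and $x=2k$. With probability at least $1-e^{-2k}$,

$$\sup_{g\in\mathcal H'}\Big(\mathbb E_{\pi_j}\bar G_g-\frac1n\sum_i\bar G_g(z_i,\tilde z_i^j)\Big)\le24\mathfrak r+\sqrt{6\cdot10^{-5}}+\tfrac43\cdot10^{-5}\le\frac14 .$$

With probability at least $1-e^{-k}$, this holds for all $j\le N$. For $g\in\mathcal H_1$, choose $j$ with $D(g,g_j)\le M/100$. By (4), $\mathbb E_{\pi_j}\bar G_g=1/2$. Since $G_g\ge\bar G_g$, we obtain

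$$S:=\frac1n\sum_i(\Delta_i-\mathsf c_i)_+\ge\frac14,\tag{5}$$

where $\Delta_i=g(\tilde z_i^j)-g(z_i)$ and $\mathsf c_i=\mathsf c(z_i,\tilde z_i^j)$.

**Step 4: a distribution in the ball.** Let $I=\{i:\Delta_i>\mathsf c_i\}$ and $T=\frac1n\sum_{i\in I}\mathsf c_i$. Moving $z_i$ to $\tilde z_i^j$ for all $i\in I$ increases the empirical mean of $g$ by $S+T$.

If $p=\infty$, almost surely every move has length at most $\rho$, and (5) gives (3). If $p<\infty$, the moves have total cost $4T\rho^p$. When $T\le1/4$, they are feasible, and (5) again gives (3). When $T>1/4$, move only the fraction $1/(4T)$ of the mass of each point in $I$. The cost is then $\rho^p$, and the increase is $(S+T)/(4T)\ge1/4$.

Finally, (3) depends only on $z_1,\dots,z_n$. It holds at every sample for which the event of Step 3, with the null set of Step 4 removed, has positive conditional probability. These samples form a measurable set of probability at least $1-e^{-k}$. □

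## Appendix C: Proofs for Section 4

We fix $C_0\ge\max\{100,\,2/c_0\}$.

*Proof of Proposition 1.* Let $Q=(1+h)P$ and $a=\tau\|h\|_{p\vee2}$. Since $Ph=0$, Hölder's inequality and $\mathrm{PI}_p(\tau)$ give

$$P(\phi h)\le a\|\nabla\phi\|_q\tag{6}$$

for bounded Lipschitz $\phi$, with the Lipschitz norm when $p=1$. For $p=1$, Kantorovich–Rubinstein duality finishes the proof.

For $1<p<\infty$, consider the Hopf–Lax evolution

$$\phi_t(z)=\inf_y\Big\{\phi(y)+\frac{\mathsf d(z,y)^p}{p\,t^{p-1}}\Big\},\qquad\phi_0=\phi .$$

It is bounded and Lipschitz in $(t,z)$. For each $z$ it satisfies $\partial_t\phi_t+|\nabla\phi_t|^q/q\le0$ for almost every $t$ [1, Section 3]. Using (6) and $1+th\ge1/2$ on $[0,1]$, we get for almost every $t\in[0,1]$

$$\frac d{dt}P\big(\phi_t(1+th)\big)\le a\|\nabla\phi_t\|_q-\frac1{2q}\|\nabla\phi_t\|_q^q\le\frac{2^{p-1}a^p}{p}.$$

Integrate over $[0,1]$. Kantorovich duality [25, Theorem 5.10] states that $\mathcal W_p(Q,P)^p/p=\sup_\phi(Q\phi_1-P\phi)$. Hence $\mathcal W_p(Q,P)\le2a$.

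For $p=\infty$, let $\phi$ have median zero, and let $r\in[2,\infty)$ have conjugate $r'$. The function $\operatorname{sgn}(\phi)|\phi|^{r'}$ also has median zero, and medians minimize the $L^1$ deviation. Applying $\mathrm{PI}_\infty(\tau)$ to it, followed by Hölder's inequality, gives $\|\phi\|_{r'}\le r'\tau\|\nabla\phi\|_{r'}$. The previous case yields $\mathcal W_r(Q,P)\le2r'\tau\|h\|_\infty$. Let $r\to\infty$. □

*Proof of Theorem 2.* Take $w(f)=\gamma\,(\sigma(f)\vee s)$. By the definition of $\psi_n$,

$$\mathfrak R_n(\mathcal H)=\frac{\psi_n(s^2)}{\gamma s}\le\frac1{C_0}.\tag{7}$$

Each $g\in\mathcal H$ has $\sigma(g)\le1/\gamma$ and $|g|\le1/(\gamma s)\le1/(2\gamma^2)$. By (F4), with probability at least $1-e^{-t}$,

$$\sup_{g\in\mathcal H}(P-P_n)g\le\frac4{C_0}+\frac{\sqrt2}{C_0}+\frac2{3C_0^2}\le\frac14 .$$

If $s>1/2$, every $f$ has $\sigma(f)<s$, and this proves the theorem. Otherwise set $m=\gamma^2\le1$ and $\rho=\tau\gamma s^{-\beta}$. Note that $c_0nm\ge t$.

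For $f$ with $\sigma:=\sigma(f)\ge s$, let $h=\gamma(f-Pf)/\sigma$. Then $Ph=0$, $|h|\le1/2$ and $\|h\|_2^2=m$. Since $|f-Pf|\le1$,

$$\|h\|_{p\vee2}\le\gamma\sigma^{-\beta}\le\gamma s^{-\beta}.$$

By Assumption 1, an optimal coupling $\pi$ of $P$ and $(1+h)P$ is admissible. It satisfies $\mathbb E_\pi\Delta f=P(fh)=\gamma\sigma$. For $v=\gamma\sigma$ we have $v/m=\sigma/\gamma\ge2$, so the truncation in Definition 1 is inactive. Thus $\mathcal V_{p,m}(\rho;f)\ge w(f)$, and (2) gives the result. □

*Proof of Corollary 1.* By the identity in (7), $\psi_n(s^2)/s$ is nonincreasing in $s$. For (I), take $\gamma=2C_0\sqrt r$ and $s=2\gamma$. Then $s\ge\sqrt{r_n}$, so $\psi_n(s^2)/s\le\sqrt{r_n}$. For (II), take $\gamma=C_0e_n/s$ and use $\psi_n(s^2)\le\mathfrak R_n(\bar{\mathcal F})$. □

*Proof of Theorem 3.* Normalize each loss so that $Pf=0$ and $\sigma(f)=1$. Note that $\kappa\ge1$. Let $\bar f$ be $f$ clipped to $[-\kappa,\kappa]$, and put

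$$u=\operatorname{sgn}f-P\operatorname{sgn}f,\qquad\eta=8\kappa\gamma\le\frac1{4\kappa^2},\qquad m=\eta^2 .$$

We have $|u|\le2$, $\|u\|_2\le1$, and $P(fu)=\|f\|_1\ge1/\kappa$. Since $|f-\bar f|\le f^2/(4\kappa)$, it follows that $P(\bar fu)\ge1/(2\kappa)$.

Take $h=\eta u$. Then $|h|\le1/2$, $\|h\|_2^2\le m$ and $\tau\|h\|_{p\vee2}\le2\tau\eta=\rho$. So Assumption 1 gives an admissible $\pi$ with

$$\mathbb E_\pi\Delta\bar f\ge\frac\eta{2\kappa}=4\gamma .$$

Moreover $4\gamma/m=1/(2\kappa\eta)\ge2\kappa\ge\Delta\bar f$. Hence $\mathcal V_{p,m}(\rho;\bar f)\ge4\gamma$.

By (F2) and $|P\bar f|\le1$, the centered clipped class has complexity at most $2\Gamma_n+n^{-1/2}\le2\gamma/C_0$. Also $c_0nm\ge t$. Theorem 1 with $w\equiv4\gamma$ gives $\mathcal R_{n,p}(\rho;\bar f)\ge\gamma$ for all $f$, with probability at least $1-2e^{-t}$.

In any transport plan from $P_n$, cancel the moves that do not increase $\bar f$. This does not raise the cost or lower the gain in $\bar f$. On the remaining moves, $\Delta f\ge\Delta\bar f$. Therefore $\mathcal R_{n,p}(\rho;f)\ge\mathcal R_{n,p}(\rho;\bar f)\ge\gamma$.

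It remains to ensure $\sup_f(P-P_n)f\le\gamma$. By (F1) and Markov's inequality, this fails with probability at most $2\Gamma_n/\gamma$. Under the additional hypothesis, (F4) bounds the failure probability by $e^{-t}$. □

*Proof of Theorem 4.* (I) Fix $f$, and write $\sigma=\sigma(f)$ and $\rho_n=K\sigma^{-\beta}/\sqrt n$. Suppose first that $p>1$. For $\epsilon>0$ let

$$\ell_\epsilon(z)=\sup_{0<\mathsf d(y,z)<\epsilon}\frac{|f(y)-f(z)|}{\mathsf d(y,z)},$$

where an empty supremum is zero. Split the moves of a plan into those shorter than $\epsilon$ and the rest. Hölder's inequality gives

$$\mathcal R_{n,p}(\rho_n;f)\le\rho_n(P_n\ell_\epsilon^q)^{1/q}+\|f\|_{\rm Lip}\,\rho_n^p\,\epsilon^{1-p}.$$

The last term is $o(\rho_n)$. For $p=\infty$ it is absent once $\rho_n<\epsilon$.

By the law of large numbers and the central limit theorem, the upper limit in the hypothesis is at most $\Phi(K\sigma^{-1-\beta}\|\ell_\epsilon\|_q)$, where $\Phi$ is the standard normal distribution function. Since $\Phi^{-1}(3/4)>2/3$, letting $\epsilon\downarrow0$ gives

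$$\sigma(f)^{1+\beta}\le\tfrac32K\|\nabla f\|_q.\tag{8}$$

For $p=1$, the bound $\mathcal R_{n,1}(\rho_n;f)\le\rho_n\|f\|_{\rm Lip}$ gives (8) with the Lipschitz norm. If $p\le2$, then $\beta=0$, and rescaling shows that (8) is $\mathrm{PI}_p(3K/2)$.

If $p>2$, then $1+\beta=2/q$, so (8) reads $\sigma(f)^2\le(3K/2)^qP|\nabla f|^q$. Let $\phi$ be bounded and Lipschitz with median zero. For $j\in\mathbb Z$, set $f_j=\min\{(2^{-j}\phi-1)_+,1\}$. Then

$$\sigma(f_j)^2\ge\tfrac12P(\phi\ge2^{j+1}),\qquad|\nabla f_j|\le2^{-j}|\nabla\phi|\,\mathbf 1\{2^j\le\phi\le2^{j+1}\}.$$

Each point lies in at most two of these shells. Consequently

$$P\phi_+^q\le\sum_j2^{(j+2)q}P(\phi\ge2^{j+1})\le4(6K)^q\,P\big(|\nabla\phi|^q\mathbf 1\{\phi>0\}\big).$$

Adding the same bound for $-\phi$ gives $\|\phi\|_q\le24K\|\nabla\phi\|_q$.

(II) We have $\mathcal R_{n,p}(\rho;f)\le L\rho$. Applying the guarantee to both $f$ and $1-f$ gives $\sup_f|(P-P_n)f|\le L\rho$. By (F1) and McDiarmid's inequality, this supremum is at least $\frac12\mathfrak R_n(\bar{\mathcal F})-\sqrt{t/(2n)}$ with probability at least $1-e^{-t}$. □

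## Appendix D: Proofs for Section 5

*Proof of Corollary 2.* Let $f=\mathbf 1_A$ with $\sigma(f)\ge s$. Put $\eta=3m/s^2\le1/2$ and $h=\eta(f-Pf)$. By assumption there is a coupling of $P$ and $(1+h)P$ with $\mathsf d\le\tau\eta$ almost surely. Under it,

$$\alpha:=\Pr\{Z\notin A,\ \tilde Z\in A\}\ge\mathbb E\Delta f=\eta\sigma(f)^2\ge3m .$$

Keep each move from $A^c$ into $A$ with probability $m/\alpha\le1/3$, and cancel all other moves. The mass moved is exactly $m$. Departures have density at most $1/3$ on $A^c$, and arrivals have density at most $1/2$ on $A$.

The new perturbation $h'$ therefore has $|h'|\le1/2$ and $\|h'\|_1=2m$, so $\|h'\|_2^2\le m$. The $L^p$-norm of the displacement is at most $\rho:=\tau\eta m^{1/p}$. The increment $\Delta f$ takes values in $\{0,1\}$ and has mean $m$. Hence $\mathcal V_{p,m}(\rho;f)\ge m$.

Apply Theorem 1 with $w\equiv m$. We have $\mathfrak R_n(\mathcal H)\le1/C_0$ and $c_0nm\ge c_0nm^2\ge t$. By (F4) with $b=\varsigma=1/m$, the deviation condition holds with probability at least $1-e^{-t}$. □

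*Proof of Corollary 3.* Set

$$m=\frac1{3\kappa^2},\qquad a_0=\max\{\sqrt{r_\star},\,16\kappa d\hbar\rho\},\qquad w(f)=\frac\rho2\max\{\|\nabla f\|_2,\,a_0\}.$$

The hypothesis on $r_\star$ gives $\mathfrak R_n(\mathcal H)\le2\sqrt{r_\star}/\rho=2\delta/C_0\le c_0$. The deviation condition in Theorem 1 thus fails with probability at most $16\delta/C_0\le\delta$.

Suppose $a:=\|\nabla f\|_2\ge a_0$. Let $\theta=\rho/a$ and $T(z)=z+\theta\nabla f(z)$. Since $\theta\hbar\le1/(16\kappa d)$, the map $T$ is a diffeomorphism. It satisfies $\|T-\mathrm{id}\|_2=\rho$ and $|T-\mathrm{id}|\le\kappa\rho$.

At the point $T(z)$, the logarithm of the density of $T_\#P$ relative to $P$ equals

$$U(T(z))-U(z)-\log\det\nabla T(z).$$

Its absolute value is at most $\Lambda\kappa\rho+2d\theta\hbar\le1/(4\kappa)$. Therefore $|h|\le1/(2\kappa)$, and the law of $(Z,T(Z))$ is admissible.

By Taylor's theorem,

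$$\tfrac12\theta|\nabla f|^2\le\Delta f\le\tfrac32\theta|\nabla f|^2 .$$

With $v=\rho a/2$, this gives $\mathbb E\Delta f\ge v$ and $\Delta f\le\frac32\kappa^2\rho a=v/m$. So $\mathcal V_{2,m}(\rho;f)\ge w(f)$. For all other losses, the remainder in (2) is at most $\rho a_0/8\le(1+2\kappa d\hbar)\rho^2$. □
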